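# Telling Bayesian Networks Apart by Independence Tests on a Single Target

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms for learning Markov boundaries such as IAMB and KIAMB only run independence tests that involve the target node. We ask which Bayesian networks these tests can tell apart or, equivalently, when two networks give the target the same Markov boundary in every subset of the features. We characterize this relation graphically and show that it can be decided in polynomial time, even with hidden nodes and selection bias. In contrast, two closely related problems are coNP-complete already for DAGs: inclusion instead of equivalence, and equivalence for the tests between the target and one fixed feature.

*Key words:* Bayesian networks, Markov boundaries, Markov equivalence, feature subset selection

## 1 Introduction

A Markov boundary (MB) of a random variable $T$ is a minimal set of features given which the other features carry no information about $T$. Peña et al. [8] study two kinds of algorithm for learning MBs. PCMB moves from $T$ to nearby nodes and runs independence tests around them as well. IAMB [13], its stochastic variant KIAMB, and the function GetPCD($T$) never leave the target: all their tests ask whether $T \perp X|\mathbf Z$. We call these *target tests*.

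This suggests a first question: Which Bayesian networks can target tests tell apart? We call two networks *$T$-equivalent* if they give the same answer to every target test. In Section 4, we show that this happens exactly when the runs of KIAMB($T,0$) have the same distribution in both networks. It also happens exactly when the networks agree on the MB of $T$ whichever subset of the features has been measured. We then characterize $T$-equivalence in terms of undirected graphs.

That characterization involves exponentially many graphs, and two networks may disagree on just one of the exponentially many target tests. Hence the second question: Can $T$-equivalence be decided efficiently? Our main result, in Section 5, is a polynomial time algorithm that allows hidden nodes and selection bias. Two networks are Markov equivalent iff they are $T$-equivalent for every $T$. So the result extends the polynomial time decidability of Markov equivalence [2,14] from the set of all targets to any set of targets. Without hidden nodes, we also obtain a complete invariant of cubic size.

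The third question is whether tractability survives small changes to the problem. Section 6 shows that it does not, unless P = NP. We start by fixing the notation and reviewing earlier notions of equivalence.

## 2 Preliminaries

Let $\mathbf U$ be a set of $n$ observed random variables, and fix $T\in\mathbf U$. The acyclic directed graph (DAG) of a Bayesian network may contain two further kinds of node: hidden nodes, which are never conditioned on, and selection nodes, which always are. Latent projection removes the hidden nodes in polynomial time and preserves all the separations among the other nodes [10,14].

We therefore define a *network* $G$ as a graph on $\mathbf U\cup Sel(G)$ with directed and bidirected edges, and without loops or directed cycles. Different networks may have different sets $Sel(G)$ of selection nodes. We write $T\perp_G X|\mathbf Z$ when $\mathbf Z\cup Sel(G)$ m-separates $T$ from $X$, where $X\in \mathbf U\setminus\{T\}$ and $\mathbf Z\subseteq\mathbf U\setminus\{T,X\}$. In a DAG, m-separation is d-separation. It satisfies symmetry, decomposition, weak union, contraction, intersection and composition [11].

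Every node counts as its own ancestor and descendant. For $\mathbf S\subseteq \mathbf U$, let $An_G(\mathbf S)$ denote the nodes of $\mathbf U$ that are ancestors of some node in $\mathbf S\cup\{T\}\cup Sel(G)$. Note that this set always contains $T$. We call $\mathbf S$ *ancestral* in $G$ if $An_G(\mathbf S)=\mathbf S$.

A *collider walk* is a walk in which both edges at each inner node have an arrowhead at that node. A single edge is a collider walk. An *$\mathbf S$-walk* is a collider walk whose inner nodes are in $\mathbf S\cup Sel(G)$.

For $T\in\mathbf S\subseteq\mathbf U$, let $G[\mathbf S]$ be the undirected graph on $\mathbf S$ in which two distinct nodes are adjacent iff an $An_G(\mathbf S)$-walk joins them in $G$. If $G$ is a DAG on $\mathbf U$ and $\mathbf S$ is ancestral, this is the moral graph of $\mathbf S$. We use two facts throughout.

* **Monotonicity.** If $\mathbf S\subseteq\mathbf S'$, then $G[\mathbf S]$ is a subgraph of $G[\mathbf S']$. It is an induced subgraph if $\mathbf S'\subseteq An_G(\mathbf S)$.
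* **Sink property.** If $Q\in\mathbf S$ has no child in $An_G(\mathbf S)\cup Sel(G)$, then the neighbors of $Q$ in $G[\mathbf S]$ are pairwise adjacent. Indeed, the walks from two neighbors both end with an arrowhead at $Q$, so together they form a collider walk.

The following criterion is due to Richardson [9]. He states it with collider paths, which makes no difference because a collider walk between distinct nodes can be shortened to a collider path.

**Theorem 1** *$T\perp_G X|\mathbf Z$ iff every path from $T$ to $X$ in $G[An_G(\mathbf Z\cup\{X\})]$ contains a node of $\mathbf Z$.*

## 3 Previous Work on Equivalence of Networks

We know of no earlier characterization of $T$-equivalence, nor of a polynomial time test for it. This section explains why the closest results do not provide one.

### 3.1 Markov Equivalence

Two networks are Markov equivalent if they have the same separations. Verma and Pearl [14] prove that two DAGs are Markov equivalent iff they have the same adjacencies and v-structures. Ali et al. [2] give a polynomial time test that covers hidden and selection nodes. Faster tests appear in [4,15].

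Neither adjacencies nor v-structures are invariant under $T$-equivalence. A naive Bayesian classifier with class $T$ is $T$-equivalent to a complete DAG. The DAG with edges $A\to C$, $B\to C$, $C\to T$ is $T$-equivalent to the DAG obtained by reversing all three edges.

### 3.2 Restricted Notions of Equivalence

Acid et al. [1] study DAGs that are equivalent as classifiers when all the features are observed. Only the part of the DAG on $T$ and its MB matters then. Thus, $T\to A\to B\to C$ and $T\to A\to C\to B$ are equivalent in their sense, although the MBs of $T$ differ when $A$ is not measured. Kocaoglu [5] characterizes the DAGs that agree on all the tests with conditioning sets of bounded size. Loranchet and Assaad [6] study the DAGs that agree on the tests of a local, PC-style search around a target.

Target tests are limited neither in size nor in range. Consider the DAG

$$T\to C_1\leftarrow A_1\to C_2\leftarrow A_2\to\cdots\to C_m\leftarrow A_m .$$

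Deleting its last edge changes the answer to exactly one target test, namely $T\perp A_m|\{C_1,\dots,C_m\}$.

## 4 Characterizing Target Equivalence

We first relate $T$-equivalence to MB learning. Recall from [8] that KIAMB($T,0$) starts with $MB=\emptyset$ and keeps adding to $MB$ a node chosen uniformly among those that depend on $T$ given $MB$. Afterwards, it removes the false positives.

**Theorem 2** *The following statements about two networks $G$ and $H$ are equivalent.*

*(i) $G$ and $H$ are $T$-equivalent.*

*(ii) For every $\mathbf F\subseteq\mathbf U\setminus\{T\}$, the MB of $T$ among the features $\mathbf F$ is the same in $G$ and $H$.*

*(iii) The sequence of nodes added by KIAMB($T,0$) has the same distribution whether its tests are answered by separation in $G$ or in $H$.*

**Proof:** First, we prove that (i) and (ii) are equivalent. The MB among $\mathbf F$ is unique by intersection [7]. If it omits $X\in\mathbf F$, then $T\perp X|\mathbf F\setminus\{X\}$ by weak union. Conversely, if this independence holds, then $\mathbf F\setminus\{X\}$ contains a MB, and so the MB omits $X$. Hence the MBs and the target tests determine each other.

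Second, we prove that (iii) implies (i), the converse being clear. Given $X$ and $\mathbf Z$, take a maximal sequence of nodes of $\mathbf Z$ with which KIAMB can begin, and let $\mathbf Z'$ be its set of nodes. In both networks, $T\perp(\mathbf Z\setminus\mathbf Z')|\mathbf Z'$ by maximality and composition. Then $T\perp X|\mathbf Z'$ implies $T\perp X|\mathbf Z$ by composition and weak union, and the converse holds by contraction and decomposition. So, in both networks, $T\perp X|\mathbf Z$ iff $X$ cannot be the next node of the sequence. □

The graphical characterization rests on the following observation.

**Theorem 3** *If $\mathbf P$ is the node set of a chordless path from $T$ to $X$ in $G[\mathbf S]$, then $An_G((\mathbf S\setminus\mathbf P)\cup\{X\})=An_G(\mathbf S)$.*

**Proof:** Otherwise, some nodes of $\mathbf P$ are outside the left-hand side. Choose one of them, $Q$, that has no proper descendant among them. Then $Q$ is an inner node of the path and has no child in $An_G(\mathbf S)\cup Sel(G)$. The sink property gives a chord. □

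For an undirected graph $M$ containing $T$, let $\mathcal C(M)$ be the family of node sets that contain $T$ and induce a connected subgraph. We abbreviate $\mathcal C(G[\mathbf S])$ as $\mathcal C_G(\mathbf S)$. The next proof uses the standard device of conditioning on all the available ancestors [12].

**Theorem 4** *$G$ and $H$ are $T$-equivalent iff $\mathcal C_G(\mathbf S)=\mathcal C_H(\mathbf S)$ for every $\mathbf S$ with $T\in\mathbf S\subseteq\mathbf U$.*

**Proof:** First, we prove necessity. Let $\mathbf O\in\mathcal C_G(\mathbf S)$ and $X\in\mathbf O\setminus\{T\}$. Let $\mathbf P\subseteq\mathbf O$ be the node set of a chordless path from $T$ to $X$ in $G[\mathbf S]$, and put

$$\mathbf Z=An_H(\mathbf S)\setminus\mathbf P. \tag{1}$$

Since $\mathbf Z\supseteq\mathbf S\setminus\mathbf P$, Theorem 3 gives $An_G(\mathbf Z\cup\{X\})\supseteq\mathbf S$. So $T\not\perp_G X|\mathbf Z$ by Theorem 1 and monotonicity, and thus $T\not\perp_H X|\mathbf Z$. Since $An_H(\mathbf Z\cup\{X\})\subseteq An_H(\mathbf S)$, some path from $T$ to $X$ in $H[An_H(\mathbf S)]$ avoids $\mathbf Z$. It lies in $\mathbf P$, so it is a path of $H[\mathbf S]$ within $\mathbf O$. As $X$ was arbitrary, $\mathbf O\in\mathcal C_H(\mathbf S)$. The other inclusion is symmetric.

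Second, we prove sufficiency. Let $T\not\perp_G X|\mathbf Z$. Take a chordless path from $T$ to $X$ in $G[An_G(\mathbf Z\cup\{X\})]$ that avoids $\mathbf Z$. Let $\mathbf P$ be its node set and $\mathbf S=\mathbf P\cup\mathbf Z$. Since $G[\mathbf S]$ is an induced subgraph of that graph, $\mathbf P$ is minimal among the members of $\mathcal C_G(\mathbf S)=\mathcal C_H(\mathbf S)$ that contain $X$. Therefore, $\mathbf P$ is also the node set of a chordless path from $T$ to $X$ in $H[\mathbf S]$. Theorem 3 gives $An_H(\mathbf Z\cup\{X\})=An_H(\mathbf S)$, and so $T\not\perp_H X|\mathbf Z$ by Theorem 1. The other implication is symmetric. □

For a single $\mathbf S$, the two families are easy to compare. Say that a pair of distinct nodes is *split* in $M$ if its nodes can be named $A$ and $B$ so that

$$A\in\mathbf O\in\mathcal C(M)\quad\text{and}\quad\mathbf O\cup\{B\}\notin\mathcal C(M)$$

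for some $\mathbf O$. In other words, some path from $T$ to $A$ contains neither $B$ nor a neighbor of $B$. The split pairs are determined by $\mathcal C(M)$, and no edge of $M$ is split in $M$.

**Theorem 5** *Let $M$ and $M'$ be undirected graphs on the same node set, which contains $T$.*

*(i) If no edge of $M$ is split in $M'$, then $\mathcal C(M)\subseteq\mathcal C(M')$. Consequently, $\mathcal C(M)=\mathcal C(M')$ iff no edge of either graph is split in the other.*

*(ii) If $A$ and $B$ are non-adjacent in $M$, and some walk in $M$ from $T$ to $A$ or $B$ contains no common neighbor of $A$ and $B$, then $\{A,B\}$ is split in $M$.*

**Proof:** First, we prove (i). Every member of $\mathcal C(M)$ is obtained from $\{T\}$ by repeatedly adding a neighbor in $M$ of a node already present. The edge used is not split in $M'$, so each step stays in $\mathcal C(M')$.

Second, we prove (ii). If $T\in\{A,B\}$, take $\mathbf O=\{T\}$. Otherwise, stop the walk at the first node adjacent to $A$ or $B$. This node is adjacent to only one of them, say $A$. Appending $A$ gives a walk from $T$ to $A$ that avoids $B$ and its neighbors. □

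## 5 Deciding Target Equivalence

This section shows that polynomially many sets $\mathbf S$ suffice in Theorem 4. The difficulty is that enlarging $\mathbf S$ has two opposite effects on a pair $\{A,B\}$. It creates paths from $T$ to $A$, but it also creates neighbors of $B$ that these paths must avoid.

### 5.1 Safe Sets

We first remove the second effect. Let $\mathbf K$ be ancestral in $H$ and let $B\in\mathbf K$. Let $\mathbf D$ be the set of nodes of $\mathbf U\setminus\mathbf K$ that are joined to $B$ by a $\mathbf K$-walk. Define

$$Safe_H(B,\mathbf K)=\{X\in\mathbf U: X\text{ is not a descendant in $H$ of any node of }\mathbf D\}.$$

These sets are a variant of the maximal ancestral sets that Richardson uses for the ordered local Markov property [9].

**Theorem 6** *Let $\mathbf S^*=Safe_H(B,\mathbf K)$. Then $\mathbf S^*$ is ancestral and contains $\mathbf K$, and $B$ has the same neighbors in $H[\mathbf S^*]$ as in $H[\mathbf K]$. Moreover, $\mathbf S^*$ contains every ancestral $\mathbf S\supseteq\mathbf K$ such that all the neighbors of $B$ in $H[\mathbf S]$ are in $\mathbf K$.*

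**Proof:** No node of $\mathbf D$ is an ancestor of $\mathbf K\cup Sel(H)$, which gives the first two claims. An $\mathbf S^*$-walk from $B$ to a node of $\mathbf S^*$ cannot leave $\mathbf K\cup Sel(H)$, because its first node outside would be in $\mathbf D$. This gives the third claim. Finally, an ancestral $\mathbf S\supseteq\mathbf K$ that is not contained in $\mathbf S^*$ contains a node of $\mathbf D$, and this node is a neighbor of $B$ in $H[\mathbf S]$. □

The next theorem is the core of the paper. It says that $\mathbf K$ can always be generated by four nodes. We apply it in three ways, so we state it in general form.

Fix a network $H$ and a node $R\in\mathbf U$. Fix also a network $F$, possibly equal to $H$, and a set $\mathbf E$ of nodes of $F$. A *conflict* is a pair $(\mathbf S,\gamma)$ such that

* $\mathbf S$ is ancestral in $H$ and contains $R$,
* $\gamma$ is a collider walk in $F$ between two distinct nodes of $\mathbf S$, with all its inner nodes in $\mathbf S\cup\mathbf E$, and
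* the ends of $\gamma$ are split in $H[\mathbf S]$.

**Theorem 7** *If there is a conflict, then there is a conflict $(\mathbf S^*,\gamma)$ with*

$$\mathbf S^*=Safe_H(B,An_H(\{A,B,R,W\})),$$

*where $A$ and $B$ are the ends of $\gamma$ in some order and $W\in\mathbf U$.*

**Proof:** Choose a conflict $(\mathbf S,\gamma)$ with $\gamma$ as short as possible and, for this $\gamma$, with $\mathbf S$ minimal under inclusion. Name the ends of $\gamma$ so that $H[\mathbf S]$ has a path $\mu$ from $T$ to $A$ that avoids $B$ and its neighbors. Let $\mathbf O$ be the node set of $\mu$. Below, ancestors, descendants and children refer to $H$.

Let $\mathbf Q$ be the set of nodes of $\mathbf S\setminus An_H(\{A,B,R\})$ that have no child in $\mathbf S$. They have no child in $Sel(H)$ either. So each $Q\in\mathbf Q$ has the sink property, and $\mathbf S\setminus\{Q\}$ is ancestral. Every node of $\mathbf S\setminus An_H(\{A,B,R\})$ has a directed path within $\mathbf S$ to a node of $\mathbf Q$.

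First, we prove that

$$\{A,B\}\text{ is not split in }H[\mathbf S\setminus\{Q\}]\text{ for any }Q\in\mathbf Q. \tag{2}$$

By the minimality of $\mathbf S$, it suffices to show that $Q$ is not an inner node of $\gamma$. Suppose that it is. Then it cuts $\gamma$ into two shorter collider walks, so neither $\{A,Q\}$ nor $\{Q,B\}$ is split in $H[\mathbf S]$. Hence $\mathbf O\cup\{Q\}$ is connected in $H[\mathbf S]$, and so is $\mathbf O\cup\{Q,B\}$. Since $B$ is neither in $\mathbf O$ nor adjacent to it, $Q$ is outside $\mathbf O$ and is adjacent both to $B$ and to a node of $\mathbf O$. By the sink property, that node is adjacent to $B$, a contradiction.

Second, we choose $W$. Replace each edge of $\mu$ by an $\mathbf S$-walk of $H$ between its ends, and let $\nu$ be the resulting walk. Every $Q\in\mathbf Q$ occurs in $\nu$, since otherwise $\mu$ would be a path in $H[\mathbf S\setminus\{Q\}]$, contradicting (2). Therefore, every $Q\in\mathbf Q$ is in $\mathbf O$ or is adjacent in $H[\mathbf S]$ to a node of $\mathbf O$. By the choice of $\mu$ in the former case and the sink property in the latter,

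$$\text{no node of }\mathbf Q\text{ is adjacent to }B\text{ in }H[\mathbf S]. \tag{3}$$

Let $W$ be the node of $\mathbf Q$ whose first occurrence in $\nu$ comes last, or let $W=T$ if $\mathbf Q$ is empty. Put $\mathbf K=An_H(\{A,B,R,W\})$, which is a subset of $\mathbf S$.

Third, we prove that all the neighbors of $B$ in $H[\mathbf S]$ are in $\mathbf K$. Suppose that some neighbor is not. Then $\mathbf Q$ is not empty, and so $W\in\mathbf Q$. Let $\mathbf S'=\mathbf S\setminus\{W\}$. We will show that $\{A,B\}$ is split in $H[\mathbf S']$.

By (3), no $\mathbf S$-walk starting at $B$ meets $W$. So $B$ has the same neighbors in $H[\mathbf S']$ as in $H[\mathbf S]$. Hence some nodes of $\mathbf S'\setminus\mathbf K$ are adjacent to $A$ or $B$ in $H[\mathbf S']$. Choose one of them, $C$, with no proper descendant among them. All the descendants of $C$ are outside $\mathbf K\cup Sel(H)$. Consequently,

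$$\text{no proper descendant of $C$ is in }\{A,B,W\}\cup Sel(H)\text{ or is adjacent to $A$ or $B$ in }H[\mathbf S']. \tag{4}$$

The node $C$ is not a common neighbor of $A$ and $B$ in $H[\mathbf S']$. To see this, take an $\mathbf S'$-walk from $A$ to $C$. Its penultimate node is $A$, a selection node, or a neighbor of $A$ in $H[\mathbf S']$. By (4), that node is not a child of $C$, so the walk ends with an arrowhead at $C$. The same holds for an $\mathbf S'$-walk from $B$ to $C$. If both walks existed, they would make $A$ and $B$ adjacent in $H[\mathbf S']$, and thus in $H[\mathbf S]$.

Now take a directed path within $\mathbf S$ from $C$ to some $Q\in\mathbf Q$, possibly with $Q=C$. It avoids $W$ because $C\notin\mathbf K$. In particular, $Q\ne W$, so the part of $\nu$ up to the first occurrence of $Q$ avoids $W$ too. This part yields a walk in $H[\mathbf S']$ from $T$ to $Q$ whose nodes other than $Q$ are in $\mathbf O$. Extend it backwards along the directed path to $C$, and then to whichever of $A$ and $B$ is adjacent to $C$.

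The extended walk contains no common neighbor of $A$ and $B$ in $H[\mathbf S']$. Indeed, the nodes of $\mathbf O$ are not adjacent to $B$, the proper descendants of $C$ are covered by (4), and $C$ was treated above. By Theorem 5(ii), $\{A,B\}$ is split in $H[\mathbf S']$. This contradicts (2).

Finally, let $\mathbf S^*=Safe_H(B,\mathbf K)$. By the third step and Theorem 6, $\mathbf S^*$ is ancestral and contains $\mathbf S$, and every neighbor of $B$ in $H[\mathbf S^*]$ is a neighbor of $B$ in $H[\mathbf S]$. So $\mu$ is a path in $H[\mathbf S^*]$ that avoids $B$ and its neighbors, and $(\mathbf S^*,\gamma)$ is a conflict. □

### 5.2 The Algorithm

Table 1 gives the target equivalence algorithm (TE). It compares the two networks on the safe sets of both. The extra node $V$ at line 3 is there because the networks may disagree on who is an ancestor of whom. The choice $V=T$ gives the safe set itself.

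**Table 1.** TE.

```
    TE(G, H, T)

    /* enumerate the sets to inspect */
1   for each J ∈ {G, H} do
2     for each A, B, R, W, V ∈ U do
3       S = Safe_J(B, An_J({A, B, R, W})) ∪ {V}
    /* compare the networks on S */
4       if an edge of G[S] is split in H[S], or vice versa, then
5         return false
6   return true
```

**Theorem 8** *TE($G,H,T$) returns true iff $G$ and $H$ are $T$-equivalent. It runs in time $O(n^5N^3)$, where $N$ is the number of nodes of the larger network. When it returns false, a target test on which the networks disagree can be found within the same time.*

**Proof:** If the networks are $T$-equivalent, then TE returns true by Theorems 4 and 5. Assume now that TE returns true. Then $\mathcal C_G$ and $\mathcal C_H$ agree on every set built at line 3.

First, we prove the following. If $\mathbf S$ is ancestral in $H$, $V\in An_G(\mathbf S)$ and $\mathbf O\subseteq\mathbf S$, then

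$$\mathbf O\in\mathcal C_H(\mathbf S\cup\{V\})\iff\mathbf O\in\mathcal C_H(\mathbf S). \tag{5}$$

The implication from right to left is monotonicity. Suppose that the other one fails. By Theorem 5(i), some edge of $H[\mathbf S\cup\{V\}]$ with both ends in $\mathbf S$ is split in $H[\mathbf S]$. Choose $R\in\mathbf S$ with $V\in An_G(\{R\})$. The edge gives a conflict for $F=H$ and $\mathbf E=An_H(\{V\})\cup Sel(H)$.

Theorem 7 now gives a set $\mathbf S^*$ that contains $R$ and has two nodes that are split in $H[\mathbf S^*]$ but adjacent in $H[\mathbf S^*\cup\{V\}]$. So some $\mathbf O'\subseteq\mathbf S^*$ is in $\mathcal C_H(\mathbf S^*\cup\{V\})$ but not in $\mathcal C_H(\mathbf S^*)$. Both $\mathbf S^*$ and $\mathbf S^*\cup\{V\}$ are built at line 3. Hence $\mathbf O'$ is in $\mathcal C_G(\mathbf S^*\cup\{V\})$ but not in $\mathcal C_G(\mathbf S^*)$. This is impossible, because $V\in An_G(\mathbf S^*)$ makes $G[\mathbf S^*]$ an induced subgraph of $G[\mathbf S^*\cup\{V\}]$.

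Second, we reduce to sets that are ancestral in both networks. Let $T\in\mathbf S\subseteq\mathbf U$, and let $\overline{\mathbf S}$ be the smallest superset of $\mathbf S$ that is ancestral in both. We can reach $\overline{\mathbf S}$ from $\mathbf S_0=An_H(\mathbf S)$ by steps

$$\mathbf S_{i+1}=An_H(\mathbf S_i\cup\{V\})\quad\text{with }V\in An_G(\mathbf S_i)\setminus\mathbf S_i .$$

By (5) and monotonicity, no step changes which subsets of $\mathbf S$ containing $T$ are connected. So $\mathcal C_H(\mathbf S)$ consists of the members of $\mathcal C_H(\overline{\mathbf S})$ that are contained in $\mathbf S$. By symmetry, the same holds for $G$.

Third, we prove that $\mathcal C_G(\overline{\mathbf S})=\mathcal C_H(\overline{\mathbf S})$. Otherwise, by Theorem 5(i) and symmetry, we may assume that some edge of $G[\overline{\mathbf S}]$ is split in $H[\overline{\mathbf S}]$. Since $\overline{\mathbf S}$ is ancestral in both networks, this gives a conflict for $F=G$, $\mathbf E=Sel(G)$ and $R=T$. Theorem 7 gives a set $\mathbf S^*$ built at line 3 such that an edge of $G[\mathbf S^*]$ is split in $H[\mathbf S^*]$. Then TE would have returned false. The second and third steps, together with Theorem 4, show that the networks are $T$-equivalent.

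Finally, we bound the time. TE inspects at most $2n^5$ sets. For each of them, $G[\mathbf S]$ and $H[\mathbf S]$ are built by one graph search from each node. The split pairs of either graph are found by deleting each node and its neighbors in turn and searching from $T$. This takes time $O(N^3)$ per set.

If TE returns false, the last search gives a set $\mathbf O$ that is in, say, $\mathcal C_G(\mathbf S)$ but not in $\mathcal C_H(\mathbf S)$. Take $X\in\mathbf O$ that is not connected to $T$ within $\mathbf O$ in $H[\mathbf S]$, and define $\mathbf Z$ by (1). The first part of the proof of Theorem 4 shows that $T\not\perp_G X|\mathbf Z$ and $T\perp_H X|\mathbf Z$. □

### 5.3 Networks without Hidden Nodes

TE needs both networks at once. When there are no bidirected edges, each network can instead be summarized separately. Define the *signature* of $G$ as the set of triples $(A,B,R)$ such that $\{A,B\}$ is split in $G[\mathbf S]$ for some $\mathbf S\supseteq\{T,A,B,R\}$. The signature plays the role that adjacencies and v-structures play for Markov equivalence.

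**Theorem 9** *Two networks without bidirected edges are $T$-equivalent iff they have the same signature. The signature can be computed in polynomial time.*

**Proof:** First, we prove the equivalence. Necessity follows from Theorem 4. For sufficiency, let $A$ and $B$ be adjacent in $G[\mathbf S]$. Without bidirected edges, a collider walk has at most one inner node. So there is $R\in\mathbf S$ such that $A$ and $B$ are already adjacent in $G[\{T,A,B,R\}]$. By monotonicity, $(A,B,R)$ is not in the signature of $G$. Then it is not in that of $H$, and so $\{A,B\}$ is not split in $H[\mathbf S]$. The same holds with the networks exchanged, and Theorems 4 and 5 apply.

Second, we compute the signature. A pair that is split in $G[\mathbf S]$ is split in $G[An_G(\mathbf S)]$, so only ancestral sets matter. Apply Theorem 7 to $G$, with $\mathbf E=\emptyset$ and with $F$ the network whose only edge is $A\to B$. It shows that $(A,B,R)$ is in the signature iff $\{A,B\}$ is split in $G[\mathbf S^*]$ for one of the at most $2n$ sets

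$$\mathbf S^*=Safe_G(Y,An_G(\{A,B,R,W\})),\qquad Y\in\{A,B\},\ W\in\mathbf U .$$

Each of these can be checked in polynomial time. □

## 6 Relaxing Target Equivalence

There are two natural ways to weaken $T$-equivalence. We may ask only that the target independencies of one network hold in the other, or we may fix the feature $X$ as well as $T$. When all the independencies of two DAGs are compared, inclusion is easy, since it suffices to check the local Markov statements [7]. For target tests, both problems are hard. Our reduction adapts the idea of paths that avoid forbidden pairs of nodes [3].

**Theorem 10** *The following problems are coNP-complete, already for two DAGs $G$ and $H$ without hidden or selection nodes.*

*(i) Decide whether $T\perp_H Y|\mathbf Z$ implies $T\perp_G Y|\mathbf Z$ for all $Y$ and $\mathbf Z$.*

*(ii) Given $X$, decide whether $T\perp_H X|\mathbf Z$ is equivalent to $T\perp_G X|\mathbf Z$ for all $\mathbf Z$.*

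**Proof:** Both problems are in coNP by Theorem 1. Let $\varphi$ be a 3-CNF formula with variables $x_1,\dots,x_k$ and $m\geq1$ clauses. We use the nodes

$$T=A_0,\ A_1,\dots,A_k=B_0,\ B_1,\dots,B_m,\ X,$$

two nodes $L_\ell$ and $C_\ell$ for each literal $\ell$, and a node $W_{j,\ell}$ for each literal $\ell$ of each clause $j$. There are three groups of edges.

* The *chain* consists of $A_{i-1}\to L_\ell\to A_i$ for $\ell\in\{x_i,\neg x_i\}$, and of $B_{j-1}\to W_{j,\ell}\leftarrow B_j$ for $\ell$ in clause $j$.
* The *checks* consist of $X\to C_\ell\leftarrow L_{\neg\ell}$ for every literal $\ell$, and of $C_\ell\to W_{j,\ell}$ for $\ell$ in clause $j$.
* The *last edge* is $B_m\to X$.

Let $H$ have the chain and the checks, let $G_1$ have the chain and the last edge, and let $G_2$ have all three groups. These graphs are acyclic. We show that (i) holds for $(G_1,H)$ iff $\varphi$ is unsatisfiable, and that the same is true of (ii) for $(G_2,H)$.

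First, suppose that some assignment satisfies $\varphi$. Let $\mathbf Z$ consist of the nodes $L_\ell$ with $\ell$ false and the nodes $C_\ell$ and $W_{j,\ell}$ with $\ell$ true. Follow the chain through true literals and then take the last edge. This path d-connects $T$ and $X$ given $\mathbf Z$ in both $G_1$ and $G_2$.

On the other hand, $C_\ell\in An_H(\mathbf Z\cup\{X\})$ only if $\ell$ is true. So the neighbors of $X$ in the moral graph of this set in $H$ are the nodes $C_\ell$ and $L_{\neg\ell}$ with $\ell$ true. All of them are in $\mathbf Z$, and hence $T\perp_H X|\mathbf Z$. Thus, both (i) and (ii) fail.

Second, suppose that (ii) fails for $(G_2,H)$. As $H$ is a subgraph of $G_2$, there is $\mathbf Z$ with $T\perp_H X|\mathbf Z$ and $T\not\perp_{G_2}X|\mathbf Z$. Let $\mathbf K=An_H(\mathbf Z\cup\{X\})$. The node $B_m$ has no parents and is the only parent of $X$ in $G_2$. So the graph of Theorem 1 for $G_2$ is $H[\mathbf K]$ plus the edge between $B_m$ and $X$, with the node $B_m$ added if it is missing. Hence $H[\mathbf K]$ has a path $\mu$ from $T$ to $B_m$ that avoids $\mathbf Z$ and $X$.

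Since $T\perp_H X|\mathbf Z$, the path $\mu$ contains no neighbor of $X$ in $H[\mathbf K]$, and in particular no $C_\ell$. Apart from chain edges, $\mu$ can then use only two kinds of edge: those between $L_\ell$ and $L_{\neg\ell}$, and those between $B_{j-1}$ and $B_j$. The latter are present only if some $W_{j,\ell}$ is in $\mathbf K$. Therefore, $\mu$ contains $L_{x_i}$ or $L_{\neg x_i}$ for each $i$, and $\mathbf K$ contains some $W_{j,\ell}$ for each $j$.

For each variable, make true a literal whose node is on $\mu$. If $W_{j,\ell}\in\mathbf K$, then $C_\ell\in\mathbf K$, so $L_{\neg\ell}$ is a neighbor of $X$ and is not on $\mu$. Hence $\ell$ is true, and the assignment satisfies $\varphi$.

Third, suppose that (i) fails for $(G_1,H)$, so that $T\perp_H Y|\mathbf Z$ and $T\not\perp_{G_1}Y|\mathbf Z$. In $G_1$, the node $X$ has a single edge, and its only proper ancestor has no parents. So if $Y\neq X$, a d-connecting path from $T$ to $Y$ uses only chain edges and does not need $X$ to open a collider. Such a path is also d-connecting in $H$. Thus, $Y=X$. As $G_1$ is a subgraph of $G_2$, (ii) fails for $(G_2,H)$, and $\varphi$ is satisfiable by the second step. □

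## 7 Discussion

We have determined when two networks look the same to an algorithm that only runs target tests. The relation has a graphical characterization and can be decided in polynomial time, with or without hidden nodes and selection bias. The table below places these results next to the known ones.

| Tests compared | Equivalence | Inclusion |
|---|---|---|
| All | Polynomial [2,14] | Polynomial for DAGs [7] |
| Those involving $T$ | Polynomial (Theorem 8) | coNP-complete (Theorem 10) |
| Those between $T$ and a fixed $X$ | coNP-complete (Theorem 10) | coNP-complete (same reduction) |

The proofs explain the gap in the middle row. To refute an inclusion, one must reach one node while avoiding the neighbors of another, and this can encode satisfiability. To refute an equivalence, it does not matter which node of the pair is reached. The third step in the proof of Theorem 7 exploits this freedom: a neighbor of $B$ that lies outside $\mathbf K$ yields a shortcut to $A$ or to $B$.

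Three questions remain open. First, we have not tried to optimize the exponent in Theorem 8, and TE as it stands does not scale to thousands of features. Second, we do not know whether an invariant like the signature is complete when there are hidden nodes. Third, TE compares two given networks and does not learn from data. It would be useful to know when the $T$-equivalence class of a sparse network can be learnt from polynomially many target tests. By Theorem 2, this would solve the feature subset selection problem for all the subsets of the features at once.
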